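# Composable Tensor Sketches: An Area Law for Retaining Tensor Products and Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolution sketches, such as the multi-dimensional tensor sketch of Shi and Anandkumar, assemble the sketch of a tensor product from sketches of its factors. They do so for every split of the $N$ modes, but their guarantees for contractions require size exponential in $N$. Tree and tensor-train sketches have polynomial size, but are built for one fixed arrangement of the modes. We determine the cost of an arbitrary family of splits, up to a polylogarithmic factor in the exponent.

We consider data-independent linear sketches of real tensors whose modes have dimension at least three. The sketch must compose exactly across each split in the family. Some decoder must be able to estimate from it either the norm of an arbitrary tensor or its contraction with given vectors. We prove that the width, meaning the dimension allowed for the sketch and for the sketches of factors, is at least $1.02^{\lambda}/50$. Here $\lambda$ measures how finely a few splits can cut the modes. Width $\exp(O(\lambda\log^3N))$ always suffices.

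In particular, one tensor-train order needs polynomial width, while two orders can need $\exp(\tilde\Theta(\sqrt N))$. The boxes of a grid of fixed dimension $D\ge2$ need $\exp(\tilde\Theta(N^{1-1/D}))$, which is an area law.

## 1. Introduction

A high-order tensor can seldom be written out. It is given through factors, and a sketch is practical only if it can be computed from them. The multi-dimensional tensor sketch (MTS) of Shi & Anandkumar (2019) achieves this through the identity

$$\mathrm{MTS}(A\otimes B)=\mathrm{MTS}(A)*\mathrm{MTS}(B), \tag{1}$$

which extends one of Pagh (2012). Convolution is associative and commutative, so the factors of a long product may be grouped in any way. A single linear map then serves every factorization.

This freedom is costly when the sketch must also retain contractions. For $N$ factors, the standard variance bound for inner products of convolution sketches grows as $3^N$ (Avron et al., 2014). Tree and tensor-train sketches avoid this growth (Ahle et al., 2020; Rakhshan & Rabusseau, 2020), but they fix an arrangement of the factors in advance. We ask how much of the freedom in Equation 1 a small sketch can keep.

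**Main contributions:** Let $\mathfrak F$ list the sets of modes that may be sketched separately. We define a combinatorial parameter $\lambda(\mathfrak F)$ and show that it determines the logarithm of the optimal width, up to a factor $O(\log^3N)$ and an additive constant. Table 1 gives the consequences.

The main result is the lower bound. It holds for every data-independent linear sketch that composes exactly, with any decoder. It assumes nothing about the distribution or conditioning of the sketching matrix. Its proof rests on an inequality that transfers rank bounds from a few given unfoldings of a tensor to a random unfolding. The upper bound combines known tools.

Table 1: Logarithm of the optimal width for estimating norms or contractions, with $N$ modes of dimension $n\ge3$. The integers $t,D\ge2$ are fixed.

| Family $\mathfrak F$ | Lower bound | Upper bound |
|---|---|---|
| Intervals of one order | | $O(\log N)$, known |
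| Rows and columns of a square grid, $n$ fixed | $\Omega(\sqrt N)$ | $O(\sqrt N)$ |
| Prefixes of $t$ orders, worst case | $\Omega(N^{1-1/t})$ | $O(N^{1-1/t}\log N)$ |
| Boxes of a $D$-dimensional grid | $\Omega(N^{1-1/D})$ | $O(N^{1-1/D}\log N)$ |
| $\log_2N$ sets, worst case | $\Omega(N/\log N)$ | $O(N)$, known |
| Any family | $0.019\lambda-4$ | $O(\lambda\log^3N)$ |

**Why several factorizations matter:** Place one mode at each cell of a grid. One tensor may arrive as a product over the rows, and another as a product over the columns. Adding their sketches requires the same linear map to be applied to both. Tensor trains stored in different mode orders raise the same need. MTS meets it, and our results show that no linear sketch of polynomial width can meet it exactly while retaining contractions.

## 2. Composable Tensor Sketch

This section defines the model, states the lower bound, and applies it to a first example.

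### 2.1. Tensors and Unfoldings

A *block* is a set $B\subseteq[N]$ of modes. Tensors on $B$ form the space $V_B=\bigotimes_{j\in B}\mathbb R^n$, with $V_\emptyset=\mathbb R$. Modes keep their labels in a tensor product. The contraction of $\mathcal T\in V_{[N]}$ with vectors is $\mathcal T(u_1,\dots,u_N)=\langle\mathcal T,u_1\otimes\cdots\otimes u_N\rangle$.

Let $\psi$ be a tensor on $\Omega$, and let $U$ be any set of modes. The *unfolding across $U$* is the matrix with rows indexed by the modes in $\Omega\cap U$ and columns by those in $\Omega\setminus U$. We write $\operatorname{rk}_U(\psi)$ for its rank and $\|\psi\|_U$ for its operator norm. If one side is empty, then $\|\psi\|_U=\|\psi\|_F$.

### 2.2. Sketches and Their Guarantees

A *sketch* is a random linear map $S:V_{[N]}\to\mathbb R^M$ drawn independently of the data.

**Definition 2.1 (Composable sketch).** The sketch is *$\mathfrak F$-composable with width $M$* if the following holds for every outcome of $S$. For each $B\in\mathfrak F$ there are a linear map $S_B:V_B\to\mathbb R^M$ and a function $\Phi_B$ such that

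$$S(\mathcal X\otimes\mathcal Y)=\Phi_B(S_B\mathcal X,\mathcal Y)\qquad\text{for all }\mathcal X\in V_B,\ \mathcal Y\in V_{[N]\setminus B}. \tag{2}$$

This asks less than Equation 1, since $\mathcal Y$ need not be compressed and $\Phi_B$ is arbitrary. MTS satisfies it for all blocks. For a Kronecker product of $N$ matrices, regard each matrix as one mode and use Equation 1.

A decoder may be any procedure with access to $S\mathcal T$ and to the randomness of the sketch. We consider two guarantees. Each must hold with probability at least $2/3$ for every fixed input.

- **(C) Contraction.** Given $u_1,\dots,u_N$, return $\mathcal T(u_1,\dots,u_N)$ with error at most $\frac12\|\mathcal T\|_F\prod_j\|u_j\|_2$.
- **(N) Norm.** Return a number between $\frac12\|\mathcal T\|_F$ and $2\|\mathcal T\|_F$.

A sketch that estimates inner products with error $\frac12\|\mathcal T\|_F\|\mathcal T'\|_F$ provides both.

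Recovering single entries is much easier. Count sketch with a sum of per-mode hashes and a product of per-mode signs (Pagh, 2012; Pham & Pagh, 2013) composes across all blocks. It estimates each entry with variance at most $\|\mathcal T\|_F^2/M$. The difficulty in (C) comes from vectors outside the coordinate basis.

### 2.3. Main Result: A Lower Bound for Every Family

The *atoms* of blocks $B_1,\dots,B_k$ are the nonempty cells of their Venn diagram. Two modes lie in the same atom when no $B_i$ separates them.

**Definition 2.2 (Atom density).**

$$\lambda(\mathfrak F)=\max_{k\ge0}\ \max_{B_1,\dots,B_k\in\mathfrak F}\frac{\text{number of atoms of }B_1,\dots,B_k}{k+1}.$$

**Theorem 2.3 (Width lower bound).** *Let $n\ge3$. Every $\mathfrak F$-composable sketch of width $M$ that provides (C) or (N) satisfies*

$$M\ge\frac{1.02^{\lambda(\mathfrak F)}}{50}.$$

Composability forces every tensor in the row space of $S$ to have rank at most $M$ across each block of $\mathfrak F$. This may constrain only a few of the $2^N$ unfoldings. The next theorem extracts information about the others.

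**Theorem 2.4 (From a few unfoldings to a random one).** *Let $\phi\neq0$ and $\psi$ be real tensors on $\Omega$, and let $B_1,\dots,B_k\subseteq\Omega$. Let $\mathbf U$ be a uniformly random union of their atoms. Then*

$$\langle\phi,\psi\rangle\le\Big(\prod_{i=1}^k\operatorname{rk}_{B_i}(\psi)\Big)\,\|\psi\|_F\,\exp\big(\mathbf E\ln\|\phi\|_{\mathbf U}\big).$$

Each block is paid for once, although it may split many atoms. We apply this to a random rank-one tensor. Define

$$\theta=\Big(\int_0^1\big(\tfrac32(1-v^2)\big)^{2/3}dv\Big)^{3/4}=\Big(\big(\tfrac32\big)^{2/3}\frac{\sqrt\pi\,\Gamma(5/3)}{2\,\Gamma(13/6)}\Big)^{3/4}=0.976\ldots<\frac1{1.02}.$$

**Theorem 2.5 (Overlap with a random rank-one tensor).** *Let $\psi\in(\mathbb R^3)^{\otimes a}$, and suppose that every two modes are separated by one of $B_1,\dots,B_k$. Let $x=x_1\otimes\cdots\otimes x_a$, where the $x_j$ are independent and uniform on the sphere of radius $\sqrt3$. Then*

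$$\mathbf E|\langle\psi,x\rangle|\le\theta^a\,\|\psi\|_F\prod_{i=1}^k\operatorname{rk}_{B_i}(\psi).$$

The second moment $\mathbf E\langle\psi,x\rangle^2$ always equals $\|\psi\|_F^2$. If the ranks are small, it is therefore carried by rare events, and a typical $x$ is almost invisible to the sketch. Adding Gaussian noise then hides $x$ from every decoder. Appendices A.1–A.3 contain the proofs.

### 2.4. Example: Rows and Columns

Arrange $N=L^2$ modes in a square, and let $\mathfrak F$ consist of the rows and the columns. Any $L-1$ rows together with any $L-1$ columns have $L^2$ atoms. Hence $\lambda\ge L/2$, and for $n\ge3$ either guarantee requires

$$M\ge1.02^{L/2}/50.$$

Width $\max\{n^L,O(1)\}$ is trivially achievable: take $S$ to be a Gaussian matrix and each $S_B$ to be the identity. For fixed $n$, leaving the factors uncompressed is thus optimal up to a constant in the exponent. With the rows alone, or the columns alone, polynomial width suffices by Theorem 3.1 below.

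## 3. Sketches for Families of Factorizations

We now give a nearly matching construction and apply both bounds to tensor trains and grids.

### 3.1. General Families: Upper vs. Lower Bound

The construction keeps the $m\times m$ arrays of MTS and replaces convolution by matrix multiplication. It is a Gaussian tensor-train sketch in a suitably chosen order.

Fix an order of the modes and number them accordingly. For $j\in[N]$ and $i\in[n]$, draw matrices $G_j[i]\in\mathbb R^{m\times m}$ with all entries independent and distributed as $\mathcal N(0,1/m)$. For an interval $I=\{p,\dots,q\}$, define a linear map by

$$S_I(e_{i_p}\otimes\cdots\otimes e_{i_q})=m^{-1/2}\,G_p[i_p]\cdots G_q[i_q].$$

For a block $B$, let $S_B$ be the tensor product of the maps $S_I$ over its maximal intervals. Put $S=S_{[N]}$.

**Theorem 3.1 (Matrix-product sketch analysis).** *Suppose every block of $\mathfrak F$ is a union of at most $\rho$ intervals, where $\rho\ge1$. Let $0<\epsilon\le1$ and $m=\lceil12N/\epsilon^2\rceil$. Then $S$ is $\mathfrak F$-composable with width $m^{2\rho}$. For fixed $\mathcal T,\mathcal T'$, with probability at least $2/3$,*

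$$|\langle S\mathcal T,S\mathcal T'\rangle-\langle\mathcal T,\mathcal T'\rangle|\le\epsilon\|\mathcal T\|_F\|\mathcal T'\|_F.$$

*Moreover, for disjoint blocks $B,B'$, the sketch $S_{B\cup B'}(\mathcal X\otimes\mathcal Y)$ is a fixed bilinear function of $S_B\mathcal X$ and $S_{B'}\mathcal Y$.*

The last property is the full analogue of Equation 1. The reweighting method of Welzl (1988) provides an order with $\rho=O(\lambda\log^2N)$. Write $M^*(\mathfrak F)$ for the least width of an $\mathfrak F$-composable sketch providing (C). All statements about $M^*$ also hold with (N) in place of (C).

**Theorem 3.2 (Optimal width).** *There is an absolute constant $K$ such that, for all $n,N\ge3$ and every family $\mathfrak F$,*

$$0.019\,\lambda(\mathfrak F)-4\le\ln M^*(\mathfrak F)\le K\lambda(\mathfrak F)\ln^3N.$$

Theorems 3.1 and 3.2 are proved in Appendices A.4 and A.5.

### 3.2. Tensor-Train Sketching: One Order vs. Several

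Cutting a tensor train after a prefix $B$ writes it as $\sum_b\mathcal X_b\otimes\mathcal Y_b$. A left-to-right sketching sweep stores the vectors $S_B\mathcal X_b$, so it relies on composability across prefixes.

**Corollary 3.3 (Several orders).** *Fix $t\ge2$, and let $n\ge3$ and $N=L^t$ with $L\ge2$.*

1. *There are $t$ orders whose prefixes form a family with $M^*\ge1.02^{L^{t-1}/t}/50$.*
2. *For any $t$ orders, the family of all their intervals has $\ln M^*=O(L^{t-1}\log N)$.*

For $t=2$, the hard pair is row-major and column-major order. Such pairs are common: a fixed order and a uniformly random one have $\lambda\ge\sqrt N/8$ with probability at least $1/2$.

### 3.3. Grid Sketching: An Area Law

A *box* in $[L]^D$ is a product of $D$ intervals.

**Corollary 3.4 (Area law).** *Fix $D\ge2$, and let $n\ge3$. For the family of boxes in $[L]^D$, as $L\to\infty$,*

$$\Omega(L^{D-1})\le\ln M^*\le O(L^{D-1}\log L).$$

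Up to a logarithm, the exponent is the area of a cross-section of the grid. The guarantee for convolution sketches has the volume $L^D$ in the exponent. Appendix A.6 proves both corollaries and the statement about random orders.

**Remark: few blocks can cost almost as much as all blocks.** Index $N=2^k$ modes by bit strings, and let $B_i$ contain the strings whose $i$th bit is one. These $k$ blocks have $N$ atoms, so they force $\ln M^*=\Omega(N/\log N)$. A convolution sketch of width $O(3^N)$ provides both guarantees and composes across all $2^N$ blocks (Avron et al., 2014).

## 4. Related Work

Composition by convolution was introduced by Pagh (2012). It was extended to many factors by Pham & Pagh (2013), and to multi-dimensional arrays by Shi & Anandkumar (2019). Ahle et al. (2020) showed that exponential growth is unavoidable for the original tensor sketch and obtained polynomial size with a tree.

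Tensor-train sketches are analyzed by Rakhshan & Rabusseau (2020), Cazeaux et al. (2026) and Camaño et al. (2026). The variance calculation in Theorem 3.1 is of the same kind as theirs, and is included for completeness. Ma & Solomonik (2022) design Gaussian network embeddings for one given contraction tree and prove cost lower bounds within a class of such embeddings.

The closest lower bound is due to Meyer et al. (2025). They show that norm estimation requires exponentially many rank-one measurements, even adaptive ones, under a conditioning assumption. We use their hard input, a rank-one tensor planted in Gaussian noise. Their overlap estimate uses the fact that an inner product of rank-one tensors factors over the modes. Theorem 2.5 needs only rank bounds on a few unfoldings, and these bounds may be exponentially large. We know of no earlier superpolynomial lower bound for sketches serving two orders, or of a bound for general families.

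Florido-Llinàs et al. (2024) study states that remain matrix product states after reordering. Under hypotheses such as translation invariance or genericity, they show that these are products or short superpositions of products. Theorem 2.5 has a different conclusion and assumes only rank bounds.

The recursion in Theorem 2.4 is modelled on the proof by Razborov (1992) that submodular complexity measures are at most linear in the number of variables. That proof does not apply directly, because the logarithm of unfolding rank is not submodular. Lemma A.1 supplies the replacement. Averaging swaps over subsets of modes, as in Appendix A.2, is familiar from the product test (Harrow & Montanaro, 2013). The ordering argument in Appendix A.5 is due to Welzl (1988) and Chazelle & Welzl (1989).

## 5. Conclusion

For linear sketches that retain contractions, the cost of exact composition is governed by how finely the permitted splits cut the modes. Polynomial width is available for one order, but two orders can already rule it out.

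A factor $O(\log^3N)$ remains in the general exponent, and a factor $O(\log N)$ remains for grids. The base $1.02$ is not optimized, so the lower bound is informative only for large $N$. It does not cover approximate composition, real modes of dimension two, or guarantees restricted to inputs of exactly low rank.

## A. Proofs

### A.1. Analysis of random unfoldings

A *$U$-product* on $\Omega$ is a tensor product of a unit tensor on $\Omega\cap U$ and a unit tensor on $\Omega\setminus U$. The norm $\|\phi\|_U$ is the largest inner product of $\phi$ with a $U$-product. If $\beta$ is a tensor on some of the modes of $\phi$, we write $\phi\cdot\beta$ for their contraction over those modes.

For a random set $\mathbf U$ and tensors on a given set of modes, define

$$g_{\mathbf U}(\phi)=\exp\big(\mathbf E\ln\|\phi\|_{\mathbf U}\big),\qquad \nu_{\mathbf U}(\psi)=\sup_{\phi\ne0}\frac{\langle\phi,\psi\rangle}{g_{\mathbf U}(\phi)},$$

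with $g_{\mathbf U}(0)=0$. The function $g_{\mathbf U}$ need not be convex. However, it is even and lies between two positive multiples of the Frobenius norm. Thus $\nu_{\mathbf U}$ is a norm, and $\langle\phi,\psi\rangle\le g_{\mathbf U}(\phi)\nu_{\mathbf U}(\psi)$.

Operator norms multiply under Kronecker products. For tensors on disjoint sets of modes, this gives

$$g_{\mathbf U}(\phi\otimes\chi)=g_{\mathbf U}(\phi)\,g_{\mathbf U}(\chi). \tag{3}$$

**Lemma A.1 (Decoupling).** *Let $\psi$ be a tensor on $\Omega$, and let $B\subseteq\Omega$. Let $\mathbf U,\mathbf U'$ be independent random subsets of $\Omega$ with the same distribution. Put $\mathbf W=(\mathbf U\cap B)\cup(\mathbf U'\setminus B)$. Then*

$$\nu_{\mathbf W}(\psi)\le\operatorname{rk}_B(\psi)\,\nu_{\mathbf U}(\psi).$$

**Proof.** We first show that, for $\alpha$ on $B$ and $\beta$ on $\Omega\setminus B$,

$$\nu_{\mathbf W}(\alpha\otimes\beta)\le\nu_{\mathbf U}(\alpha)\,\nu_{\mathbf U}(\beta). \tag{4}$$

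Fix $\phi\ne0$ on $\Omega$. For each value $U$ of $\mathbf U$, choose a $U$-product $y_U$ on $B$ that attains $\|\phi\cdot\beta\|_U$. Then

$$\|\phi\cdot\beta\|_U=\langle\phi\cdot y_U,\beta\rangle\le\nu_{\mathbf U}(\beta)\,g_{\mathbf U'}(\phi\cdot y_U).$$

For any $U'$, put $W=(U\cap B)\cup(U'\setminus B)$. The tensor product of $y_U$ with a $U'$-product on $\Omega\setminus B$ is a $W$-product. Hence $\|\phi\cdot y_U\|_{U'}\le\|\phi\|_W$, and so

$$\|\phi\cdot\beta\|_U\le\nu_{\mathbf U}(\beta)\exp\big(\mathbf E_{\mathbf U'}\ln\|\phi\|_{(U\cap B)\cup(\mathbf U'\setminus B)}\big).$$

Taking the geometric mean over $U$ gives $g_{\mathbf U}(\phi\cdot\beta)\le\nu_{\mathbf U}(\beta)g_{\mathbf W}(\phi)$. Therefore

$$\langle\phi,\alpha\otimes\beta\rangle=\langle\phi\cdot\beta,\alpha\rangle\le\nu_{\mathbf U}(\alpha)\,\nu_{\mathbf U}(\beta)\,g_{\mathbf W}(\phi),$$

which proves Equation 4.

Now let $r=\operatorname{rk}_B(\psi)$. Auerbach's lemma states that every $r$-dimensional normed space has a basis of unit vectors $\alpha_1,\dots,\alpha_r$ such that $|c_i|\le\|\sum_lc_l\alpha_l\|$ for all coefficients and all $i$. Apply it to the column space of the unfolding of $\psi$ across $B$, with the norm $\nu_{\mathbf U}$. Write $\psi=\sum_{i=1}^r\alpha_i\otimes\beta_i$.

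For any $\chi$ on $\Omega\setminus B$, we have $\psi\cdot\chi=\sum_i\langle\beta_i,\chi\rangle\alpha_i$. The choice of basis and Equation 3 give

$$|\langle\beta_i,\chi\rangle|\le\nu_{\mathbf U}(\psi\cdot\chi)=\sup_{0\ne\phi\in V_B}\frac{\langle\phi\otimes\chi,\psi\rangle}{g_{\mathbf U}(\phi)}\le\nu_{\mathbf U}(\psi)\,g_{\mathbf U}(\chi).$$

Thus $\nu_{\mathbf U}(\beta_i)\le\nu_{\mathbf U}(\psi)$. By the triangle inequality and Equation 4,

$$\nu_{\mathbf W}(\psi)\le\sum_{i=1}^r\nu_{\mathbf U}(\alpha_i)\nu_{\mathbf U}(\beta_i)\le r\,\nu_{\mathbf U}(\psi).\qquad\square$$

**Proof of Theorem 2.4.** Let $\mathbf U_0$ be uniform on $\{\emptyset,\Omega\}$, so that $\nu_{\mathbf U_0}$ is the Frobenius norm. Define

$$\mathbf U_i=(\mathbf U_{i-1}\cap B_i)\cup(\mathbf U'_{i-1}\setminus B_i),$$

where $\mathbf U'_{i-1}$ is an independent copy of $\mathbf U_{i-1}$. The parts of an old atom inside and outside $B_i$ receive independent fair coins. By induction, $\mathbf U_i$ is a uniformly random union of the atoms of $B_1,\dots,B_i$. Applying Lemma A.1 $k$ times gives $\nu_{\mathbf U_k}(\psi)\le\|\psi\|_F\prod_i\operatorname{rk}_{B_i}(\psi)$, which is the claim. $\square$

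### A.2. Analysis of the rank-one overlap

**Lemma A.2.** *Let $x$ be as in Theorem 2.5. Let $h(x_1,\dots,x_a)$ be real and measurable with $|h|\le1$, and put $\phi=\mathbf E[hx]$. For a uniformly random $\mathbf U\subseteq[a]$,*

$$\mathbf E\|\phi\|_{\mathbf U}^4\le\theta^{4a}.$$

**Proof.** Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex tensors. On two copies of the tensor space, let $F_j$ exchange the two copies of mode $j$. If $A$ is the unfolding of $\phi$ across $U$, then

$$\|\phi\|_U^4\le\operatorname{tr}\big((AA^{\mathsf T})^2\big)=\Big\langle\phi\otimes\phi,\ \prod_{j\in U}F_j\,(\phi\otimes\phi)\Big\rangle.$$

The average of $\prod_{j\in U}F_j$ over all $U$ is $\prod_j(I+F_j)/2$.

Let $z_1,\dots,z_a$ be independent and uniform on the sphere of radius $6^{1/4}$ in $\mathbb C^3$. The symmetric subspace of $\mathbb C^3\otimes\mathbb C^3$ has dimension six and is irreducible under the unitary group. Invariance and a comparison of traces therefore give

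$$\mathbf E\,(z_j\otimes z_j)(z_j\otimes z_j)^*=(I+F_j)/2. \tag{5}$$

With $z=z_1\otimes\cdots\otimes z_a$, it follows that

$$\mathbf E\|\phi\|_{\mathbf U}^4\le\mathbf E|\langle\phi,z\rangle|^4. \tag{6}$$

Consider the one-mode operator $(Qf)(z_1)=\mathbf E_{x_1}[f(x_1)\langle x_1,z_1\rangle]$ on complex-valued functions. We claim that $\|Qf\|_{L^4}\le\theta\|f\|_{L^4}$.

Put $w=\mathbf E[f(x_1)x_1]$. Equation 5 gives $\|Qf\|_{L^4}=\|w\|_2$. If $w\ne0$, let $e=\bar w/\|w\|_2$. Hölder's inequality gives

$$\|w\|_2=\mathbf E[f(x_1)\langle x_1,e\rangle]\le\|f\|_{L^4}\,\big(\mathbf E|\langle x_1,e\rangle|^{4/3}\big)^{3/4}.$$

As a function of the real vector $x_1$, the quantity $|\langle x_1,e\rangle|^2$ is a positive semidefinite quadratic form of trace one and rank at most two. In suitable orthonormal coordinates $\xi_1,\xi_2,\xi_3$, it equals $s\xi_1^2+(1-s)\xi_2^2$ for some $s\in[0,1]$.

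The expectation of its $2/3$ power is concave in $s$ and symmetric about $1/2$, so it is largest at $s=1/2$. There the form equals $\frac32(1-v^2)$, where $v=\xi_3/\sqrt3$ is uniform on $[-1,1]$. The definition of $\theta$ now proves the claim.

Finally, $\langle\phi,z\rangle$ is obtained from $h$ by applying $Q$ in each of the $a$ variables. By Fubini's theorem, each application multiplies the $L^4$ norm by at most $\theta$. The right side of Equation 6 is thus at most $\theta^{4a}$. $\square$

**Proof of Theorem 2.5.** Take $h=\operatorname{sign}\langle\psi,x\rangle$ and $\phi=\mathbf E[hx]$. Then $\langle\phi,\psi\rangle=\mathbf E|\langle\psi,x\rangle|$, and we may assume $\phi\ne0$. The atoms are single modes, so a random union of atoms is a uniformly random subset. Jensen's inequality and Lemma A.2 give $\exp(\mathbf E\ln\|\phi\|_{\mathbf U})\le\theta^a$. Apply Theorem 2.4. $\square$

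### A.3. Analysis of arbitrary decoders

**Proof of Theorem 2.3.** Choose $B_1,\dots,B_k\in\mathfrak F$ with $a=\lambda(k+1)$ atoms.

*Ranks.* Fix an outcome of $S$ and a block $B\in\mathfrak F$. If $S_B\mathcal X=0$, Equation 2 gives

$$S(\mathcal X\otimes\mathcal Y)=\Phi_B(0,\mathcal Y)=S(0\otimes\mathcal Y)=0$$

for every $\mathcal Y$. For any $\psi$ in the row space of $S$, the unfolding across $B$ therefore annihilates $\ker S_B$. This kernel has codimension at most $M$, so $\operatorname{rk}_B(\psi)\le M$.

*Restriction.* Let $\Omega$ contain one mode from each atom. Restrict the inputs to use only the first three coordinates in the modes of $\Omega$, and to have the factor $e_1$ in every other mode. These inputs form a copy of $(\mathbb R^3)^{\otimes a}$. Restriction replaces each unfolding of a measurement tensor by a submatrix, so the rank bounds persist. The blocks $B_i\cap\Omega$ separate all modes of $\Omega$.

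Let $P$ be the orthogonal projection onto the row space of the restricted sketch. This space has an orthonormal basis $\psi_1,\dots,\psi_{M'}$ with $M'\le M$. For every outcome of $S$, Theorem 2.5 gives

$$\mathbf E_x\|Px\|_F\le\sum_l\mathbf E_x|\langle\psi_l,x\rangle|\le M^{k+1}\theta^a. \tag{7}$$

*Two inputs that the decoder distinguishes.* Let $\mathcal G\in(\mathbb R^3)^{\otimes a}$ have independent standard Gaussian entries, with $\mathcal G$, $x$ and $S$ independent. Put $R=3^{a/2}=\|x\|_F$. By Markov's inequality, $\|\mathcal G\|_F\le4R$ with probability at least $15/16$. On this event a correct answer distinguishes the following pairs.

- For (C), use $\mathcal T_\pm=\mathcal G\pm13x$ and query the factors of $x$, with $e_1$ outside $\Omega$. Then $\pm\langle\mathcal T_\pm,x\rangle\ge9R^2$, while the permitted error is at most $8.5R^2$. The sign of the answer identifies the input.
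- For (N), use $\mathcal G$ and $\mathcal G+21x$. A correct answer is at most $8R$ for the first and at least $8.5R$ for the second.

Under each hypothesis the resulting test is correct with probability at least $2/3-1/16=29/48$. Its acceptance probabilities under the two hypotheses differ by at least $5/24$.

*Indistinguishability.* Condition on the factors of $x$ and on the randomness of the sketch and the decoder. The answer is then a function of $P\mathcal T$. Under either hypothesis, $P\mathcal T$ is Gaussian with identity covariance on the range of $P$. The two means are at distance at most $26\|Px\|_F$.

Two such Gaussians with means at distance $d$ have total variation distance at most $d/\sqrt{2\pi}$. Averaging and using Equation 7,

$$\frac5{24}\le\frac{26}{\sqrt{2\pi}}\,M^{k+1}\theta^a.$$

Thus $M^{k+1}\ge\theta^{-a}/50$. Taking $(k+1)$th roots gives $M\ge\theta^{-\lambda}/50\ge1.02^\lambda/50$. $\square$

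### A.4. Analysis of the matrix-product sketch

**Proof of Theorem 3.1.** Each maximal interval contributes $m^2$ dimensions, so $S_B$ has at most $m^{2\rho}$ coordinates for $B\in\mathfrak F$.

Let $\mathcal X,\mathcal Y$ be basis tensors on disjoint blocks $B,B'$. We obtain $S_{B\cup B'}(\mathcal X\otimes\mathcal Y)$ from $S_B\mathcal X\otimes S_{B'}\mathcal Y$ by multiplying the matrices of adjacent intervals, with a factor $\sqrt m$ for each multiplication. This is a fixed linear operation, so the identity extends to all $\mathcal X,\mathcal Y$. Taking $B'=[N]\setminus B$ proves composability.

Let $Z=\langle S\mathcal T,S\mathcal T'\rangle$. Expand each matrix product using bond indices $b_0,\dots,b_N\in[m]$. In $\mathbf EZ$, all indices of the two copies must agree. Hence

$$\mathbf EZ=m^{-1}m^{-N}m^{N+1}\langle\mathcal T,\mathcal T'\rangle=\langle\mathcal T,\mathcal T'\rangle.$$

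In $\mathbf EZ^2$ there are four copies. Wick's formula selects a pairing $\sigma_j\in\{12|34,\ 13|24,\ 14|23\}$ at each mode. The two inner products impose $\sigma_0=\sigma_{N+1}=12|34$ at the ends.

The four indices of bond $j$ must respect both $\sigma_j$ and $\sigma_{j+1}$. They have $m^2$ choices if these pairings agree, and $m$ choices otherwise. After the normalization $m^{-2-2N}$, the pattern $\sigma$ has weight $m^{-c(\sigma)}$, where $c(\sigma)$ counts the changes in $\sigma_0,\dots,\sigma_{N+1}$.

This weight multiplies a complete contraction of $\mathcal T,\mathcal T',\mathcal T,\mathcal T'$ in which no copy is contracted with itself. By Cauchy–Schwarz, contracting two tensors over all their shared indices gives Frobenius norm at most the product of their norms. The complete contraction is therefore at most $\|\mathcal T\|_F^2\|\mathcal T'\|_F^2$ in absolute value.

The constant pattern has weight one and contributes $(\mathbf EZ)^2$. Ignoring the last possible change shows that all weights sum to at most $(1+2/m)^N$. Thus

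$$\mathbf{Var}(Z)\le\big((1+2/m)^N-1\big)\|\mathcal T\|_F^2\|\mathcal T'\|_F^2\le\frac{\epsilon^2}3\|\mathcal T\|_F^2\|\mathcal T'\|_F^2.$$

Chebyshev's inequality completes the proof. $\square$

### A.5. Choice of the order

**Proof of Theorem 3.2.** The lower bound follows from Theorem 2.3. For the upper bound we may assume $\mathfrak F\neq\emptyset$. By Theorem 3.1 with $\epsilon=1/2$, it suffices to find an order with $\rho=O(\lambda\ln^2N)$.

*Size of the family.* Suppose $\mathfrak F$ shatters $v\ge1$ modes. Then $\lceil\log_2v\rceil$ of its blocks separate those modes, so $v\le\lambda(\log_2N+2)$. By the Sauer–Shelah lemma, a family of VC dimension $v$ has at most $(N+1)^v$ members. Hence $\ln|\mathfrak F|=O(\lambda\ln^2N)$.

*A rarely separated pair.* Let $\mu$ be a distribution on $\mathfrak F$, and let $X$ be a set of $s\ge2$ modes. We claim that some pair in $X$ is separated with probability at most $\delta_s=4\lambda\ln N/s$.

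For $s\le4\lambda$ this is trivial, since $\delta_s\ge1$. Otherwise draw $k=\lceil s/\lambda\rceil-2\ge s/(2\lambda)$ independent blocks from $\mu$. They have at most $\lambda(k+1)<s$ atoms, so some pair in $X$ is always left unseparated. If the claim failed, this event would have probability at most $\binom s2e^{-k\delta_s}\le\binom s2N^{-2}<1$, a contradiction.

*Reweighting.* Start with $X=[N]$ and weight one on every block. While $|X|\ge2$:

1. Choose a pair as above, with $\mu$ proportional to the weights.
2. Join the pair by an edge and delete one endpoint from $X$.
3. Double the weight of every block that separates the pair.

The edges form a spanning tree. The final total weight is at most

$$|\mathfrak F|\prod_{s=2}^N(1+\delta_s)\le|\mathfrak F|\exp(4\lambda\ln^2N).$$

A block that cuts $c$ tree edges has weight $2^c$, so $c=O(\lambda\ln^2N)$.

Order the modes by first visit in a depth-first traversal. The traversal uses each edge twice, so the block separates at most $2c$ consecutive pairs. It is therefore a union of at most $c+1$ intervals. $\square$

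### A.6. Analysis of orders and grids

**Proof of Corollary 3.3.** For the first part, identify the modes with $[L]^t$, and let the $i$th order sort them by coordinate $i$. Its prefixes include the sets $\{p:p_i\le l\}$ for $1\le l<L$. These $t(L-1)$ blocks have $L^t$ atoms, so $\lambda\ge L^{t-1}/t$. Apply Theorem 2.3.

For the second part, divide each given order into $L$ consecutive slabs of $L^{t-1}$ modes. Label each mode by its $t$ slab numbers, and sort the modes lexicographically by label, breaking ties arbitrarily.

A union of consecutive slabs from one given order occupies at most $L^{t-1}$ intervals of the new order. Any interval of a given order consists of such a union and at most $2L^{t-1}$ further modes. Theorem 3.1 therefore applies with $\rho=3L^{t-1}$ and $\epsilon=1/2$. $\square$

**Random orders.** Let $N=L^2$, and divide a fixed order and a uniformly random order into $L$ slabs each. A given pair of slabs, one from each order, is disjoint with probability at most $(1-1/L)^L\le1/e$. By Markov's inequality, with probability at least $1/2$, at least $(1-2/e)N\ge N/4$ pairs intersect. Their intersections are the atoms of $2(L-1)$ prefixes, so $\lambda\ge L/8$. $\square$

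**Proof of Corollary 3.4.** The sets $\{p:p_i\le l\}$ are boxes, so $\lambda\ge L^{D-1}/D$. In lexicographic order, every box is a union of at most $L^{D-1}$ intervals. Apply Theorem 2.3, and Theorem 3.1 with $\epsilon=1/2$. $\square$
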